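\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}\medskip}

\begin{document}

\title{Breaking Variable Symmetry with Different Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\sloppy

\begin{abstract}
Any total ordering on assignments gives a way to break symmetry: keep the
smallest assignment in each symmetry class. Narodytska and Walsh proved that
this is NP-hard for every simple ordering, but their proof needs symmetries
that are general bijections on complete assignments. We prove hardness for
symmetries that just permute $n$ Boolean variables. Our reductions are
non-uniform, and the group depends on the ordering. The result covers every
ordering recognized by an automaton with at most $2^{(1/2-\gamma)n}$ states
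per layer, for any fixed $\gamma>0$. It needs only the corresponding bound on
rectangle covers, and there the constant $1/2$ is optimal unless NP has
circuits of quasipolynomial size. For an arbitrary simple ordering, with the
group as part of the input, we show that recognizing the smallest assignment
is at least as hard as graph isomorphism for symmetries on variable-value
pairs, and is PSPACE-complete for conditional symmetries on five variables.
\end{abstract}

\section{Introduction}

Constraint models often contain interchangeable objects. In a timetable, for
example, two identical rooms can exchange their bookings. To avoid searching
through equivalent solutions, we can order the assignments and accept only the
smallest in each symmetry class. The Lex-Leader method does this with the
lexicographical ordering \cite{cglr}. The resulting constraint is NP-hard to
check \cite{bl,cglr}, and finding the smallest assignment is NP-hard even for
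cyclic groups \cite{st}. Hardness persists for row and column symmetry with
the Gray code ordering or the Snake-Lex ordering \cite{snake}, by a separate
reduction in each case \cite{nw}.

Narodytska and Walsh also gave a general result \cite[Proposition 3]{nw}. They
call an ordering \emph{simple} if we can translate between assignments and
their positions in polynomial time. For each simple ordering, they construct a
symmetry group for which recognizing the smallest assignment in a class is
NP-hard. The group is a conjugate of the row and column group by a bijection
on complete assignments. Its elements need not act on variables and values,
and the authors point out that the result depends on this broad notion of
symmetry. (The same argument appears in \cite{w20}. Symmetries are defined
there on variable-value pairs, but conjugation need not preserve this form.)
More recently, Anders, Brenner and Rattan showed that efficient and complete
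breaking of row and column symmetry, with any choice of representatives, would
put graph isomorphism in coNP \cite{abr}. This consequence is unproved but
plausible. Neither result tells us which orderings are NP-hard to use with
ordinary variable symmetries.

Our answer comes in three parts. First, we prove hardness with variable
symmetries, under non-uniform reductions, for every \emph{clustered} ordering.
Roughly, an ordering is clustered if many of its early assignments agree on a
large set of variables. This includes all orderings on $n$ Boolean variables
that are given by a linear objective with lexicographical tie-breaking, or by
an automaton with at most $2^{(1/2-\gamma)n}$ states per layer for a fixed
$\gamma>0$. Recognizing the smallest assignment is hard when the group is part
of the input. Finding it is hard for one fixed group for each $n$.

Second, we consider all simple orderings, and use ordinary polynomial time
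reductions. With the group as input, recognizing the smallest assignment is at
least as hard as string isomorphism for symmetries on variable-value pairs,
and is PSPACE-complete for conditional symmetries on five variables. We also
raise the NP-hardness in \cite{nw} to PSPACE-completeness in its original
setting.

Third, we show that the first result needs some hypothesis on the ordering.
For a random ordering, breaking variable symmetry is not NP-hard unless NP has
circuits of quasipolynomial size. This remains true if the reduction can
translate between assignments and positions for free.

\section{Background}

All variables are Boolean. An \emph{ordering} $\preceq$ gives a total order on
the assignments $\{0,1\}^n$ for each $n$. We do not assume that it is
computable unless we call it simple. A \emph{variable symmetry} permutes the
variables. A \emph{literal symmetry} permutes the variables and may invert
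some of them, so it acts on variable-value pairs. A \emph{conditional
inversion} inverts one variable whenever some condition on the other variables
holds. This is a basic kind of conditional symmetry \cite{cond}. Groups are
given by generators, and the \emph{symmetry class} of an assignment is its
orbit. Every such group preserves the empty set of constraints, so we will not
need to mention problem constraints.

A \emph{non-uniform} reduction runs in polynomial time with a polynomial
amount of advice that depends only on the length of its input. A problem that
is NP-hard or coNP-hard under such reductions has no polynomial size circuits
unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. \emph{String isomorphism} (SI)
asks if some element of a given permutation group maps one given string onto
another. It generalizes graph isomorphism and can be solved in quasipolynomial
time \cite{babai}. By writing each letter as an indicator vector, we may
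suppose that the strings are binary.

The \emph{weight} $|s|$ of a 0/1 string is its number of ones. A string is
\emph{balanced on} a set if it is 1 on exactly half of this set. It is
\emph{$V$-balanced} if it is balanced both on $V$ and on the complement of
$V$. A family of strings \emph{shatters} a set $T$ of positions if every 0/1
string on $T$ extends to a member of the family. The Sauer--Shelah lemma
\cite{sauer,shelah} states that a family of strings of length $p$ with more
than $\sum_{j\le k}\binom pj$ members shatters a set of size $k+1$. Thus a
family with at least $2^a$ members shatters at least $a/\log_2(p+1)$
positions, and one with more than $2^{p/2}$ members shatters at least $p/10$.

We also use two facts about Reed--Muller codes \cite{ms}:
\begin{description}
\item[(RM1)] a non-zero function $\F^k\to\F$ of degree at most $d$ is non-zero
on at least a fraction $2^{-d}$ of its inputs;
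\item[(RM2)] a non-zero vector indexed by $\F^k$ that is orthogonal to all
functions of degree less than $d$ has weight at least $2^d$.
\end{description}

\section{Clustered Orderings}

Consider a set $V$ of variables, and far fewer than $2^{|V|}$ assignments from
the start of an ordering. If the ordering is random, few of these share their
values on $V$. In the orderings used in practice, many do.

\begin{definition}
An ordering is \emph{clustered} if there is an $\epsilon\in(0,1/2]$ such that,
for every sufficiently large multiple $n$ of 4, some set $V$ of variables has
the following property. Among the first $\lfloor 2^{|V|-\epsilon n}\rfloor$
$V$-balanced assignments, at least $2^{n^\epsilon}$ have the same values on
$V$.
\end{definition}

Suppose we split the variables into two halves. A \emph{rectangle} is the
product of a set of assignments to one half with a set of assignments to the
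other. An ordering has \emph{width} at most $w(n)$ if, for each large even
$n$, there is a split for which every set $\{X \mid X\preceq A\}$ is a union
of at most $w(n)$ rectangles. Every ordering has width at most $2^{n/2}$,
since we can use one rectangle for each assignment to the first half.

Automata give much smaller bounds. Suppose $X\preceq Y$ is recognized by a
layered automaton that reads the pairs $(X_i,Y_i)$ in some fixed order, with
at most $w$ states in each layer. The automaton may be non-deterministic and
may depend arbitrarily on $n$. Once we fix $Y=A$, each state in the middle
layer defines a rectangle, so the width is at most $w$. For instance, the
lexicographical and Gray code orderings and their reverses have constant
width, however we linearize the variables. This includes Snake-Lex.

\begin{proposition}\label{p:width}
An ordering is clustered if either:
\begin{enumerate}
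\item[(a)] it has width at most $2^{(1/2-\gamma)n}$ for some fixed
$\gamma>0$; or
\item[(b)] it compares assignments by a linear function with real
coefficients, and breaks ties lexicographically.
\end{enumerate}
\end{proposition}
\myproof
(a) We may suppose $\gamma<1/2$. The assignments that are balanced on both
halves form a rectangle of size $2^{n-O(\log n)}$. Let $S$ contain the first
$\lfloor 2^{(1-\gamma)n/2}\rfloor$ of them. Then $S$ is a union of at most
$2^{(1/2-\gamma)n}$ rectangles. One of these has at least $2^{\gamma n/2-1}$
members, so one of its sides has at least $2^{\gamma n/4-1}$. This many
members of $S$ agree on the opposite half. We take this half as $V$, and
$\epsilon=\gamma/2$.

(b) Take any split, and let $S$ contain the first $2^{n/4}$ assignments that
are balanced on both halves. If two assignments agree on one half, their order
depends only on the other half. Each half therefore has a smallest balanced
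string, and substituting it into a member of $S$ gives a member of $S$. One of
the halves takes at least $2^{n/8}$ values in $S$. Each of these values occurs
in $S$ together with the smallest balanced string on the opposite half $V$. We
take $\epsilon=1/4$.
\myqed

\section{Complexity of Breaking Variable Symmetry}

A reduction for the lexicographical ordering can use the fact that one wrong
bit near the front makes an assignment large. With a clustered ordering, we
have only counting arguments. We therefore construct a group in which a
witness changes a small, known set of variables, whilst on a negative instance
every non-trivial element changes about half of the variables. We place the
small set where the ordering tolerates any change. We place the other
variables at random, in a region where a large change is very unlikely to give
an early assignment.

\subsection{Constructing the Group}

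We start from a system $E$ of equations $Q=0$ of degree at most 2 over $\F$,
in unknowns $z_1,\ldots,z_v$. Given an integer $C\ge2$, let
\[
D=2C\cdot 2^{2C(C+1)} .
\]
Let $W$ be the space of linear functionals on the functions $\F^v\to\F$ of
degree at most $D$. Its dimension is at most $(v+1)^D$. Let $W_E$ be the
subspace of those $\lambda$ with $\lambda(Qf)=0$ for every equation $Q=0$ in
$E$ and every $f$ of degree at most $D-2$. If $z$ solves $E$, then $W_E$
contains the evaluation $\ev_z(f)=f(z)$.

For a tuple $\ell=(\ell_1,\ldots,\ell_k)$ of $k\le D$ linear forms and
$a\in\F^k$, we write $[\ell=a]$ for the indicator function
$\prod_i(\ell_i+a_i+1)$. The \emph{table} of $\lambda$ on $\ell$ is the vector
$\lambda_\ell$ with entries $\lambda_\ell(a)=\lambda([\ell=a])$. It depends
linearly on $\lambda$, and for every $f:\F^k\to\F$ we have
\begin{equation}\label{e:table}
\lambda(f\circ\ell)=\sum_a f(a)\lambda_\ell(a).
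\end{equation}
Deleting forms from $\ell$ adds entries together, so it cannot increase the
weight of the table. Every table of $\ev_z$ has weight 1. We call $\lambda$
\emph{heavy} if its table on a uniformly random $D$-tuple has weight greater
than $C$ with probability at least $1/4$.

Such tables, and the use of the lowest non-vanishing degree in the second case
below, come from Austrin and Khot \cite{ak}. The lemma is an analogue for
weights of results on low rank solutions by Khot and Saket \cite{ks} and by
Guruswami, Ren and Tang \cite{grt}.

\begin{lemma}\label{l:heavy}
If $\lambda\in W_E$ is non-zero and not heavy, then there is a list
$z^1,\ldots,z^w$ of solutions of $E$, with $1\le w\le C$, such that
$\lambda(f)=\sum_j f(z^j)$ for all $f$ of degree at most $C$.
\end{lemma}
\myproof
Let $w$ be the largest weight of a table of $\lambda$ on at most $2C$ forms.
There are three cases.

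In the first case, $w>C$. Choose $C+1$ indices $a$ at which some table on $2C$
forms is non-zero. The product of the entries $\lambda_\ell(a)$ at these
indices is a non-zero function of the coefficients of $\ell$, of degree at
most $2C(C+1)$. By (RM1), a random $2C$-tuple gives weight greater than $C$
with probability at least $2^{-2C(C+1)}$. A random $D$-tuple consists of
$2^{2C(C+1)}$ independent such tuples, so it gives weight greater than $C$
with probability at least $1-1/e$. Thus $\lambda$ is heavy, contrary to
assumption.

In the second case, $w=0$. Let $d$ be the least degree of a monomial on which
$\lambda$ is non-zero. Then $2C<d\le D$. By (\ref{e:table}) and (RM2), every
non-zero table has weight at least $2^d>C$. The table on a $D$-tuple $\ell$ is
non-zero whenever
$\omega(\ell_1,\ldots,\ell_d)=\lambda(\ell_1\cdots\ell_d)$ is non-zero. The
form $\omega$ is non-zero and multilinear. It is also alternating, as
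repeating an argument gives a product of degree less than $d$.

Consider any non-zero alternating form $\omega$ with $d$ arguments, and choose
$k_1,\ldots,k_d$ with $\omega(k_1,\ldots,k_d)=1$. On the tuple that omits
$k_i$, the form $\omega(k_j,\cdot)$ is 1 iff $i=j$. The linear map
$k\mapsto\omega(k,\cdot)$ therefore has rank at least $d$, and a random first
argument leaves a non-zero alternating form with probability at least
$1-2^{-d}$. By induction, $\omega$ is non-zero on random arguments with
probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. Again $\lambda$ is heavy.

In the third case, $1\le w\le C$. Any $w$ distinct binary vectors can be
distinguished by $w-1$ coordinates. Hence some tuple $\ell$ of at most $C$
forms has a table of weight $w$. For each $a$ with $\lambda_\ell(a)=1$, define
a point $z^a$ by $z^a_i=\lambda(z_i[\ell=a])$. Now append to $\ell$ any set
$I$ of at most $C$ unknowns. Each non-zero entry of $\lambda_\ell$ extends to
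at least one non-zero entry of the new table, and the weight cannot exceed
$w$. So each extends to exactly one, and there are no other non-zero entries.
By (\ref{e:table}), the extension of $a$ is given by the values of $z^a$ on
$I$. Thus
\[
\lambda(f\cdot[\ell=a])=
\begin{cases} f(z^a) & \text{if } \lambda_\ell(a)=1,\\
0 & \text{otherwise}\end{cases}
\]
for every monomial $f$ of degree at most $C$, and by linearity for every $f$
of degree at most $C$. Taking $f=Q$ shows that each $z^a$ solves $E$. Summing
over $a$ gives the formula for $\lambda(f)$.
\myqed

We next turn the additive group of $W$ into a group of permutations. We write
$y^\lambda$ for the image of a string $y$ under $\lambda$.

\begin{lemma}\label{l:group}
Let $1/\delta\ge2$ be an integer. There are constants $C$ and $K$ such that
the following holds for every $v$ and every multiple $N$ of $K$ with
$N\ge 2K((v+1)^D+2)/\delta^2$. There is an action of $W$ on $N$ points, a 0/1
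string $y$ on these points, and a set $T_0$ of at most $\delta N$ points such
that:
\begin{enumerate}
\item[(a)] every $y^\lambda$ is $T_0$-balanced;
\item[(b)] if $\lambda=\ev_z$, then $y^\lambda\ne y$ but the two strings agree
outside $T_0$;
\item[(c)] if $\lambda$ is heavy, then $y^\lambda$ is \emph{far}, by which we
mean that it differs from $y$ at between $(1/2-\delta)N$ and $(1/2+\delta)N$
points.
\end{enumerate}
\end{lemma}
\myproof
Choose $C\ge2$ with $\exp(-\delta\sqrt C/7)\le\delta$. Let $q=2^D$ and
$L=2q/\delta$. For $s\in\F^q$ and $\theta\in\{1,\ldots,L\}$, let $h(s,\theta)$
be 1 if $|s|\ge\theta$ and 0 otherwise. For $g\in\F^q$, let $p(g)$ be the
fraction of pairs $(s,\theta)$ with $h(s+g,\theta)\ne h(s,\theta)$. Then
$p(g)=\mathrm{E}|\xi|/L$, where $\xi=|s+g|-|s|$ is a sum of $|g|$ independent
random signs. We have $\mathrm{E}\xi^2=|g|$ and $\mathrm{E}\xi^4\le3|g|^2$, so
H\"older's inequality gives
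\begin{equation}\label{e:p}
\sqrt{|g|/3}\,/L\ \le\ p(g)\ \le\ q/L\ \le\ 1/2 .
\end{equation}

The points are divided into \emph{cells}. A cell is specified by $q$ tuples
$\ell^1,\ldots,\ell^q$, each of $D$ linear forms. It has $K=2(2^qL)^q$ points
$(s_1,\theta_1,\ldots,s_q,\theta_q,b)$, where $b\in\F$. The value of $y$ at
such a point is $b+\sum_i h(s_i,\theta_i)$ modulo 2. The functional $\lambda$
acts by adding the table $\lambda_{\ell^i}$ to $s_i$, for each $i$. This is a
group action because tables are linear in $\lambda$. We put a point in $T_0$
iff $\theta_i\in\{|s_i|,|s_i|+1\}$ for some $i$. The fraction of such points
is at most $2q/L=\delta$.

Changing $b$ preserves $T_0$ and inverts the value of every $y^\lambda$, which
proves (a). The fraction of a cell on which $y^\lambda$ differs from $y$ is
\begin{equation}\label{e:cell}
\frac12\Big(1-\prod_{i=1}^q\big(1-2p(\lambda_{\ell^i})\big)\Big).
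\end{equation}
If $\lambda=\ev_z$, every table has weight 1, so this fraction is positive.
Moreover, adding a vector of weight 1 to $s$ can change $h(s,\theta)$ only if
$\theta\in\{|s|,|s|+1\}$. This proves (b).

For (c), we choose all the tuples in all $N/K$ cells independently at random.
If $\lambda$ is heavy then, by (\ref{e:p}), each $p(\lambda_{\ell^i})$ has
expectation between $\sqrt C/(7L)$ and $1/2$. The product in (\ref{e:cell})
thus has expectation between 0 and $\exp(-\delta\sqrt C/7)\le\delta$, and
(\ref{e:cell}) has expectation between $1/2-\delta/2$ and $1/2$. By
Hoeffding's inequality, $y^\lambda$ fails to be far with probability at most
$2\exp(-\delta^2N/(2K))<1/|W|$. Hence some choice of the tuples works for all
heavy $\lambda$.
\myqed

Note that the action does not depend on the system $E$.

\subsection{Embedding the Group}

Consider a clustered ordering. Let $\epsilon$, $n$ and $V$ be as in
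Definition~1. Let $S$ contain the first $\lfloor2^{|V|-\epsilon n}\rfloor$
$V$-balanced assignments, and let $u$ be a string on $V$ that is shared by at
least $2^{n^\epsilon}$ of them. We need a set $T$ on which $S$ is
unrestricted, and a set $P$, at most a constant factor larger, on which $S$ is
sparse. The idea of embedding an instance in a shattered set that is given as
advice is due to Papadimitriou, Schapira and Singer \cite{pss}.

\begin{lemma}\label{l:window}
For large $n$, there are disjoint sets of variables $P$, $R$ and $T$, where
$P\cup R\subseteq V$ and $T$ is either inside $V$ or disjoint from $V$, such
that:
\begin{enumerate}
\item[(a)] $u$ is balanced on $P$, $|P|\ge n^{\epsilon/2}$, and
$|T|\ge\epsilon|P|/80$;
\item[(b)] the members of $S$ that agree with $u$ on $P\cup R$ shatter $T$;
\item[(c)] the members of $S$ that agree with $u$ on $R$ take at most
$2^{(1-\epsilon/2)|P|}$ different values on $P$.
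\end{enumerate}
\end{lemma}
\myproof
The string $u$ is balanced and $|V|>\epsilon n$. We partition $V$ into sets
$P_1,\ldots,P_r$, on each of which $u$ is balanced. We start with
$|P_1|=2\lceil n^{\epsilon/2}\rceil$, and double the size for as long as it
stays at most $\epsilon n/4$. The remaining variables form $P_r$. Then
$|P_{r-1}|>\epsilon n/8$ and $|P_r|\ge|V|-\epsilon n/2$. In particular,
$|P_{i-1}|\ge\epsilon|P_i|/8$ for every $i>1$.

Let $R_i=P_{i+1}\cup\cdots\cup P_r$. The pair $(P_r,R_r)$ satisfies (c), since
\[
|S|\le2^{|V|-\epsilon n}\le2^{|P_r|-\epsilon n/2}\le2^{(1-\epsilon/2)|P_r|}.
\]
We take $(P,R)=(P_i,R_i)$ for the least $i$ that satisfies (c).

If $i=1$, the members of $S$ that agree with $u$ on $V$ shatter a set $T$ of
size at least $n^\epsilon/\log_2(n+1)\ge|P_1|$. This set is necessarily
disjoint from $V$. If $i>1$, then (c) fails for $i-1$. So the members of $S$
that agree with $u$ on $R_{i-1}=P\cup R$ take more than $2^{|P_{i-1}|/2}$
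values on $P_{i-1}$. They shatter a set $T\subseteq P_{i-1}$ of size at least
$|P_{i-1}|/10\ge\epsilon|P|/80$.
\myqed

We can now prove the main result.

\begin{proposition}\label{p:main}
Let $\preceq$ be any clustered ordering.
\begin{enumerate}
\item[(a)] Given a group of variable symmetries and an assignment, deciding if
the assignment is smallest in its symmetry class is coNP-hard under
non-uniform many-one reductions.
\item[(b)] There are groups $\Sigma_n$ of variable symmetries, one for each
$n$, such that finding the smallest member of the $\Sigma_n$-class of a given
assignment is NP-hard under non-uniform reductions with one query.
\end{enumerate}
\end{proposition}
\myproof
Fix an NP-complete language $\mathcal L$ and a large input length $m$. We
write a quadratic equation for each gate of a verifier circuit, and one more
for its output. This gives a system $E_m$ in $v=m^{O(1)}$ unknowns such that
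$x\in\{0,1\}^m$ is in $\mathcal L$ iff $x$ is a prefix of some solution.

Let $H$ be the binary entropy function. Choose $\delta\le\epsilon/80$ such
that $1/\delta$ is an integer and $H(1/2-3\delta)>1-\epsilon/4$. This fixes
$C$, $D$ and $K$ in Lemma~\ref{l:group}. Let $n=4m^c$, and take $P$, $R$ and
$T$ from Lemma~\ref{l:window}. Let $N$ be the largest multiple of $K$ that is
at most $|P|$. As $|P|\ge n^{\epsilon/2}$, we can choose the constant $c$ so
that Lemma~\ref{l:group} applies and $|W|<2^{\epsilon|P|/4}$. Since
$|T_0|\le\delta N\le|T|$, we may shrink $T$ so that $|T|=|T_0|$. It remains
shattered.

(The assignment) Let $Z$ contain the variables outside $P\cup R\cup T$. Let
$\Pi$ be the group of all permutations of $Z$ that preserve $Z\cap V$. For
each balanced string $\tau$ on $T$, consider the $V$-balanced assignments that
equal $\tau$ on $T$ and agree with $u$ on $P\cup R$. Their weights on
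$Z\cap V$ and on $Z\setminus V$ are determined, so they form a single
$\Pi$-class. This class meets $S$, since $T$ is shattered. Its smallest member
$A_\tau$ is therefore in $S$. Let $A$ be the \emph{largest} of the assignments
$A_\tau$.

(The embedding) We identify the $N$ points with variables so that $y$ agrees
with $A$. We map $T_0$ onto $T$ by any bijection that preserves values. We map
the other points into $P$ by an injection that preserves values, chosen
uniformly at random. Both maps exist because $y$ is $T_0$-balanced and $A$ is
balanced on $T$ and on $P$. Now $W$ acts by variable symmetries, and commutes
with $\Pi$. Let $O_\lambda$ be the $\Pi$-class of the image of $A$ under
$\lambda$. By Lemma~\ref{l:group}(a), all members of $O_\lambda$ are
$V$-balanced. They agree with $u$ on $R$, and with each other on $P\cup T$.

Suppose $y^\lambda$ is far. Outside $T_0$, it turns some $j$ zeros of $y$ into
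ones and $j$ ones into zeros, where
$(1/2-2\delta)N\le2j\le(1/2+\delta)N$. For large $m$, the ratio $2j/|P|$ is
within $3\delta$ of $1/2$. Over the random injection, the value of $O_\lambda$
on $P$ is uniformly distributed on
\[
\binom{|P|/2}{j}^2\ \ge\ \frac{2^{H(1/2-3\delta)|P|}}{(|P|/2+1)^2}
\ \ge\ 2^{(1-\epsilon/4)|P|}
\]
strings. By Lemma~\ref{l:window}(c), $O_\lambda$ meets $S$ with probability at
most $2^{-\epsilon|P|/4}<1/|W|$. We fix an injection for which this happens
for no far $y^\lambda$. Three facts now hold.
\begin{enumerate}
\item[(i)] $A$ is the smallest member of $O_0$.
\item[(ii)] If $y^\lambda$ is far, every member of $O_\lambda$ is larger than
$A$. Indeed, these members are $V$-balanced and lie outside $S$, whilst
$A\in S$.
\item[(iii)] If $\lambda=\ev_z$, some member of $O_\lambda$ is smaller than
$A$. Indeed, by Lemma~\ref{l:group}(b), $O_\lambda$ contains $A_\tau$ for some
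$\tau$ other than the value of $A$ on $T$.
\end{enumerate}
The advice consists of $A$, the positions of the $N$ points, generators of
$\Pi$, and the permutations by which a basis of $W$ acts. It has polynomial
size and depends only on $m$.

(Deciding) Given $x$, let $E$ be $E_m$ together with the equations $z_i=x_i$
for $i\le m$. We compute a basis of $W_E$ by Gaussian elimination, and output
$A$ and the group generated by $W_E$ and $\Pi$. The class of $A$ is the union
of the sets $O_\lambda$ with $\lambda\in W_E$. If $x\in\mathcal L$, then $W_E$
contains an evaluation, and $A$ is not smallest by (iii). If
$x\notin\mathcal L$, then every non-zero $\lambda\in W_E$ is heavy by
Lemma~\ref{l:heavy}. So $A$ is smallest by (i), (ii) and
Lemma~\ref{l:group}(c). This proves (a).

(Finding) Let $\mathcal F$ contain the functions of $z_1,\ldots,z_m$ of degree
at most $D$. Let $W'$ be the subspace of $W_{E_m}$ that vanishes on
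$\mathcal F$, and let $\Sigma_n$ be generated by $W'$ and $\Pi$. For values of
$n$ that we have not used, $\Sigma_n$ is trivial. Given $x$, consider
\[
\Lambda=\{\lambda\in W_{E_m}\mid \lambda(f)=f(x)\text{ for all }
f\in\mathcal F\}.
\]
If $x\in\mathcal L$, this set contains an evaluation. We therefore reject if
it is empty. Otherwise it is a coset of $W'$. We compute one of its elements,
apply this to $A$, and ask for the smallest member $B$ of the resulting
$\Sigma_n$-class. This class is the union of the sets $O_\lambda$ with
$\lambda\in\Lambda$. We accept iff the restriction of $B$ to the $N$ points is
not far.

If $x\in\mathcal L$, then $B\prec A$ by (iii), so we accept by (ii). Suppose
$x\notin\mathcal L$. It is enough to show that every $\lambda\in\Lambda$ is
heavy. We have $\lambda(1)=1$, so $\lambda\neq0$. If $\lambda$ is not heavy,
take the solutions $z^1,\ldots,z^w$ of $E_m$ from Lemma~\ref{l:heavy}. Each
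$z^j$ differs from $x$ at some coordinate $i_j\le m$. The function
$f=\prod_j(1+z_{i_j}+x_{i_j})$ is in $\mathcal F$ and has degree at most $C$.
It is 1 at $x$ and 0 at every $z^j$. So $\lambda(f)$ is both 1 and 0, which is
impossible. This proves (b).
\myqed

By Proposition~\ref{p:width}, this single reduction covers every ordering of
width at most $2^{(1/2-\gamma)n}$, and every linear objective with
lexicographical tie-breaking. It also limits encodings. Suppose that, from
generators of any group of variable symmetries, we could build in polynomial
time a CNF formula that selects exactly the smallest assignments under a
clustered ordering. Even if the formula has auxiliary variables, the problem
in (a) would be in NP. We would then have
$\mathrm{coNP}\subseteq\mathrm{NP/poly}$, and the polynomial hierarchy would
collapse.

Note that the group is part of the input in (a), unlike in \cite{nw}. Note
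also that we do not claim that every simple ordering is clustered.

\section{Arbitrary Simple Orderings}

We now drop the assumption of clustering. Let $A_0$ and $A_1$ be the first and
second assignments on $n$ variables. In a simple ordering, we can compute both
in polynomial time. The assignment $A_1$ is smallest in its class iff this
class does not contain $A_0$. We combine this observation with the standard
reduction from isomorphism to automorphism.

\begin{proposition}\label{p:si}
For any simple ordering, SI reduces in polynomial time to deciding that a
given assignment is not smallest in its class under a given group of literal
symmetries.
\end{proposition}
\myproof
Take a permutation group $G$ and binary strings $a$ and $b$ of length $k$. Let
$n=4k+1$ and $\Delta=A_0\oplus A_1$. Choose a variable $X_0$ on which $\Delta$
is 1, and a set $J$ of $2k$ other variables on which $\Delta$ is constant.
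Choose $B$ such that $A_1\oplus B$ equals the concatenation $ab$ on $J$. Let
$G'$ be generated by a copy of $G$ on each half of $J$, together with the swap
of the two halves. For $g\in G'$, let $\chi(g)$ be 1 if $g$ swaps the halves
and 0 otherwise. We let $g$ act on assignments by
\[
X\ \mapsto\ B\oplus g(X\oplus B)\oplus\chi(g)\Delta .
\]
These maps are literal symmetries. They define a group action because
$g(\Delta)=\Delta$. By looking first at $X_0$, we see that $g$ sends $A_1$ to
$A_0$ iff $\chi(g)=1$ and $g$ fixes $ab$. Such a $g$ exists iff some element
of $G$ maps $a$ to $b$.
\myqed

Hence a polynomial time test for even one simple ordering would put graph
isomorphism in P. With more general symmetries, we can determine the
complexity exactly. Part (b) below strengthens \cite[Proposition 3]{nw}, and
uses the conjugation from that proof.

\begin{proposition}\label{p:pspace}
For any simple ordering, deciding if an assignment is smallest in its symmetry
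class is PSPACE-complete:
\begin{enumerate}
\item[(a)] when the group is part of the input, and is generated by
conditional inversions that each involve at most five variables;
\item[(b)] for a fixed family of groups, one for each $n$, whose generators
can be applied in polynomial time.
\end{enumerate}
\end{proposition}
\myproof
We can search for a smaller assignment by guessing one generator at a time, so
both problems are in PSPACE by Savitch's theorem. For hardness, we use
non-deterministic constraint logic \cite{hd}. An instance is a graph of degree
at most 3 with edge weights 1 or 2, a target edge, and a legal orientation. An
orientation is legal if each vertex has incoming weight at least 2. It is
PSPACE-complete to decide if we can reverse the target by reversing one edge
at a time, keeping the orientation legal. In a legal orientation, an edge can
be reversed iff it is \emph{free}, meaning that the other edges give incoming
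weight at least 2 at both its ends. This depends on at most four other edges.

(a) We use one variable for each edge, and one further variable as a flag. We
choose the flag to be a variable on which $A_0$ and $A_1$ differ, and encode
directions so that $A_1$ represents the given orientation. There are three
kinds of generator. The first inverts an edge if it is free. The second
inverts the flag if the target is reversed. The third inverts an edge if the
flag has its value in $A_0$. If the target cannot be reversed, then only the
first kind ever has an effect on the class of $A_1$, and this class avoids
$A_0$. Otherwise we can invert the flag, and then set every edge to its value
in $A_0$.

(b) Consider first the lexicographical ordering, with $n=2k+1$. An assignment
consists of a flag, then $k$ bits that describe an instance, then $k$ bits
that mark which of its edges are reversed. For $i\le k$, the $i$th generator
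inverts the $i$th mark if the instance is valid and has a free $i$th edge. One
more generator inverts the flag if the instance is valid and its target is
marked. An assignment with flag 1, a valid instance and no marks is smallest
in its class iff the target cannot be reversed. For another simple ordering,
we conjugate the generators by the polynomial time bijection that matches
equal positions in the two orderings, and apply this bijection to the
assignment. For even $n$, we use the trivial group.
\myqed

\section{Random Orderings}

It is natural to ask if Proposition~\ref{p:main} holds for all orderings. We
show that this is unlikely. Choose the order on $\{0,1\}^n$ uniformly at
random, independently for each $n$. An \emph{ordering circuit} is a Boolean
circuit with three extra kinds of gate. These return the position of an
assignment, the assignment at a position, and the smallest member of the class
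of an assignment under a given group of literal symmetries. We handle
non-uniformity by conditioning on a short record of answers, in the spirit of
\cite{aaronson,unruh}.

\begin{proposition}\label{p:random}
Suppose that, with positive probability, a language $\mathcal L$ has ordering
circuits of polynomial size. Then $\mathcal L$ has polynomial size circuits
that use only Boolean gates and gates for SI.
\end{proposition}
\myproof
(Fixing a circuit) For some constant $c$ there is a positive probability that,
for all $k\ge2$, inputs of length $k$ are decided by an ordering circuit with
at most $m=k^c$ wires. Fix a large $k$. There are at most $2^{m^2}$ such
circuits. Their queries have $n\le m$, and can name at most $2^{m+1}$ classes.
We write $M=2^n$. A class $O$ is \emph{late} if it has no member in the first
$\lceil 2mM/|O|\rceil$ positions. This has probability at most $e^{-2m}$.
Hence there is a single circuit for which the following event $G$ has
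probability at least $2^{-2m^2}$: the circuit is correct on all inputs of
length $k$, and no class that can be named is late.

(Fixing a record) Let $t=m^7$. A \emph{record} lists some assignments with
their positions, both of which we call \emph{known}. It also lists some
\emph{bounds} $(O,r)$, which state that the smallest member of $O$ is the
known assignment at position $r$. The initial record of an ordering lists all
assignments when $M\le t^2$, and the first $t$ assignments for every other
$n\le m$. Queries with $M>t^2$ extend the record as follows.
\begin{itemize}
\item A query about a position or an assignment adds the answer.
\item A query about a class $O$ with $|O|\le t$ adds the positions of all its
members.
\item A query about a larger class adds its smallest member, the position $r$
of this member and, if $r>t$, the bound $(O,r)$.
\end{itemize}
We identify a record with the event that the ordering is consistent with it.
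For a given input, the possible extensions by a run of the circuit partition
this event. A run \emph{succeeds} if it gives the right answer and queries no
late class. The extended record determines whether this happens, and $G$
implies that it does.

We start with an initial record $F$ such that $\Pr[G\mid F]\ge\Pr[G]$. Suppose
the run on some input succeeds with probability less than $9/10$ given $F$.
Then one of its successful extensions $F'$ has
$\Pr[G\mid F']\ge\frac{10}9\Pr[G\mid F]$, and we replace $F$ by $F'$. This can
happen only $O(m^2)$ times. We end with a record $F$ given which the run on
each input succeeds with probability at least $9/10$. It has polynomial size,
and comes from $O(m^3)$ queries, none about a late class.

(The conditional distribution) We will simulate a run given $F$. We extend the
record as we go, and give up if we meet a late class. Queries with $M\le t^2$
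are answered from $F$, so suppose $M>t^2$. At any time there are $O(m^3t)$
known assignments and $O(m^3)$ bounds for this $n$. Each bound has $|O|>t$ and
$t<r\le3mM/|O|$. Thus both $r$ and $|O|$ are at most
$r_0=\lfloor3mM/t\rfloor$.

Given the record, the ordering can be generated by filling the unknown
positions in increasing order. Each receives a uniformly random
\emph{eligible} assignment, that is, one which is unknown, not yet placed, and
not excluded from this position by a bound. An assignment that the bounds
allow at one position is allowed at all later ones. The number of choices at
each step is therefore independent of the earlier choices, and all consistent
orderings are equally likely. Up to position $r_0$, the fraction of
assignments that are not eligible is at most
\[
\rho=O(m^3t+m^3r_0)/M=O(m^4/t).
\]
After position $r_0$, no bound applies.

(Simulating a query) We measure errors in total variation distance. When asked
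for the assignment at an unknown position, we return a uniformly random
assignment. The error is $O(\rho)$.

When asked for the position of an unknown assignment, we choose uniformly
among the unknown positions from which no bound excludes it. For each such
position up to $r_0$, the true and simulated probabilities are both
$(1\pm O(\rho))/M$. Each of the two distributions is constant on the unknown
positions after $r_0$. The error is thus $O(\rho r_0/M)=O(\rho m/t)$. For a
class with at most $t$ members, we list the members and find their positions
in turn, with total error $O(\rho m)$.

For a larger class $O$, let $r_1=\lceil2mM/|O|\rceil\le r_0$. Imagine filling
each unknown position up to $r_1$ by drawing from $\{0,1\}^n$ until the draw
is eligible. The expected number of draws that lie in $O$ and are not the
first draw at their position is at most
\[
r_1\cdot\frac{\rho}{1-\rho}\cdot\frac{|O|}{M}=O(\rho m).
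\]
With this error, we may consider first draws only. These lie in $O$
independently with probability $|O|/M$, and are then uniform in $O$. The
expected number in $O$ is at most $3m$. By sampling the geometric gaps between
their positions, we can generate them in polynomial time with negligible
further error. We discard any that are known, or are excluded by a bound from
the position at which they were drawn. We return the earliest of the remaining
draws and the known members of $O$. If there is none by position $r_1$, we
give up.

(Complexity) The simulation needs to sample from a class, test membership of a
class, and compute the size of a class. We view literal symmetries as
permutations of the $2n$ literals, and assignments as strings on them. The
order of a permutation group and a random element can be computed in
polynomial time \cite{seress}. Membership is an instance of SI. The size of a
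class is the order of the group divided by the order of the stabilizer of the
string. As in \cite{mathon}, the latter is the product over $i$ of the number
of images of the $i$th literal under symmetries that fix the string and all
earlier literals. We test each possible image with one SI query, by giving
these literals letters of their own.

There are at most $m$ queries in a run, so the total error is
$O(\rho m^2)=O(1/m)$. On each input, the simulation is thus correct with
probability at least $4/5$. We hard-wire $F$, take the majority of $O(k)$
runs, and fix random bits that work for all $2^k$ inputs.
\myqed

Suppose NP does not have circuits of quasipolynomial size. SI does have such
circuits. Hence, for almost all orderings, neither recognizing nor finding the
smallest assignment under variable or literal symmetries is NP-hard, even
under non-uniform Turing reductions. This has two consequences. First, these
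orderings have width at most $2^{n/2}$, so our hardness result for width
$2^{(1/2-\gamma)n}$ fails at $\gamma=0$. Second, the proof in \cite{nw} uses
an ordering only to translate between assignments and positions. No reduction
that works for an arbitrary ordering given in this way can establish
NP-hardness for literal symmetries. The reduction from SI in
Proposition~\ref{p:si} is of this kind, and is the best possible up to
non-uniform Turing reductions.

\section{Conclusions}

We have shown that variable symmetries alone make symmetry breaking
intractable, under non-uniform reductions, for every clustered ordering on
Boolean variables. This includes all orderings of width at most
$2^{(1/2-\gamma)n}$. Unless NP has circuits of quasipolynomial size, the
constant $1/2$ cannot be improved. For every simple ordering, with the group
as input, recognizing the smallest assignment is at least as hard as string
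isomorphism for literal symmetries, and is PSPACE-complete for conditional
inversions.

Our groups depend on the ordering, so the conjecture in \cite{nw} on row and
column symmetry remains open. In addition, a random ordering is simple only
relative to an oracle. We do not know if some simple ordering avoids
NP-hardness for variable symmetries. To avoid it under non-uniform reductions,
the ordering cannot be clustered, and in particular cannot be recognized by a
small automaton.

\end{document}
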